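# Adaptivity to Every Modulus of Convexity: An Optimal Universal Algorithm for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal algorithms for online convex optimization attain the minimax regret for convex, exp-concave and strongly convex losses without being told which case holds. For losses that lie between these classes, the known guarantees lose logarithmic factors. We present an algorithm, Calor, which removes these factors over the whole range from convexity to strong convexity. Its data-dependent guarantees imply, up to constants, all three bounds of the Maler algorithm of Wang, Lu and Zhang (2019). They also give the minimax regret for every modulus of uniform convexity, even when an unknown set of $k$ rounds has no curvature. In particular, Calor has regret $O(\log T+\sqrt{k})$ for contaminated strongly convex losses, which closes a gap left by Kamijima and Ito (2024). It observes one gradient per round and knows neither the modulus, $k$, nor the horizon.

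## 1 Introduction

Online convex optimization (OCO) treats sequential decisions as a repeated game. In round $t$ the learner picks a point $\mathbf x_t$ of a convex set $\mathcal D\subseteq\mathbb R^d$, pays $f_t(\mathbf x_t)$ for an adversarial convex function $f_t$, and observes $\mathbf g_t=\nabla f_t(\mathbf x_t)$. After $T$ rounds it is judged by its regret

$$R(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\sum_{t=1}^Tf_t(\mathbf x_*),\tag{1}$$

where $\mathbf x_*$ minimizes the total loss over $\mathcal D$. The optimal rates are $O(\sqrt T)$ for convex losses (Zinkevich, 2003), and $O(d\log T)$ and $O(\log T)$ for exp-concave and strongly convex losses (Hazan et al., 2007).

Building on MetaGrad (van Erven and Koolen, 2016), Wang et al. (2019) obtained all three rates with one algorithm, Maler. Let $G$ bound the gradients and $D$ the diameter. Their main theorem bounds the regret simultaneously by

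$$O\big(GD\sqrt T\big),\quad O\Big(\sqrt{V_T^\ell d\log T}+GDd\log T\Big),\quad O\Big(\sqrt{V_T^s\log T}+GD\log T\Big),\tag{2}$$

where $V_T^\ell=\sum_t(\mathbf g_t^\top(\mathbf x_t-\mathbf x_*))^2$ and $V_T^s=G^2\sum_t\|\mathbf x_t-\mathbf x_*\|^2$.

These bounds are tight for the three classes, but not in between. For losses that are uniformly convex of degree $p>2$, the minimax rate is $T^{(p-2)/(2p-2)}$, and the last bound in (2) gives it only with an extra factor $(\log T)^{p/(2p-2)}$. For losses that are strongly convex in all but $k$ rounds, it gives $O(\log T+\sqrt{k\log T})$, against a lower bound of $\Omega(\log T+\sqrt k)$ (Kamijima and Ito, 2024).

Are these factors the price of not knowing the curvature? We show that they are not. Our algorithm keeps the middle bound of (2) and replaces the other two by a single stronger one. As a consequence, if all but $k$ losses have modulus of convexity $\delta$, its regret is

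$$O\Big(\Psi_\delta(T)+GD\sqrt{k+1}\Big),\qquad \Psi_\delta(T)=\int_0^D\min\Big\{G\sqrt T,\ \frac{G^2r}{\delta(r)}\Big\}\,dr.\tag{3}$$

The hidden constant is absolute. We also prove a matching lower bound, valid even for learners that know $\delta$ and $k$.

**Notation.** Vectors in $\mathbb R^d$ are bold, $\|\cdot\|$ is the Euclidean norm, $\Pi_{\mathcal D}$ is the Euclidean projection, and $[T]=\{1,\dots,T\}$. The linearized regret is $\tilde R(\mathbf u)=\sum_{t=1}^T\mathbf g_t^\top(\mathbf x_t-\mathbf u)$, so $R(T)\le\tilde R(\mathbf x_*)$. A positive number divided by zero is $\infty$. In all theorems and proofs, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## 2 Related Work

Universal methods have advanced in several directions since Maler. Wang et al. (2020) obtain small-loss bounds, and Zhang et al. (2022) aggregate black-box experts. Zhao et al. (2025) and Yu and Zhao (2026) give gradient-variation bounds for smooth losses. Most recently, Asgari (2026) and Yang et al. (2027) dispense with the grid of learning rates by learning the pair $(\eta\mathbf x,\eta)$ directly. The latter work attains the three classical rates with one learner and has a version that needs neither $G$ nor $D$. To our knowledge, none of these results gives (3).

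Intermediate curvature has mostly been studied with extra information. Bartlett et al. (2007) are told the curvature of each loss, and Sridharan (2012) treats uniformly convex losses with known parameters. The closest work is that of Kamijima and Ito (2024). They reach $O(\log T+\sqrt k)$ when the class of each loss is revealed, and they point out the $\sqrt{\log T}$ gap under gradient feedback. The bound of Asgari (2026) for varying curvature has the same gap. In stochastic optimization, Juditsky and Nesterov (2014) adapt to unknown uniform convexity up to a logarithmic factor.

We borrow several tools. Playing a weighted average of past decisions plus a learned offset is due to Cutkosky and Orabona (2018), who obtained $O(\log^2T)$ regret for strongly convex losses in this way. Our correction of the gradient at the boundary is that of Cutkosky (2020). Our exp-concave expert uses the surrogate loss and tilted averaging of MetaGrad, in the lifted variables of Asgari (2026) and Yang et al. (2027). Those two papers also protect one guarantee at constant cost while another pays $\log T$, an idea that goes back to Even-Dar et al. (2008) and Sani et al. (2014). What is new here is the multi-level potential that sets the length of the offset, and the regret bound it yields.

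## 3 Calor

This section fixes the setting, explains the design, and then states the algorithm and its guarantees.

### 3.1 Assumptions and Definitions

**Assumption 1.** The losses are convex, and their gradients on $\mathcal D$ have norm at most $G$.

**Assumption 2.** The set $\mathcal D$ is closed and convex, with diameter at most $D$.

**Definition 1.** A *modulus* is a function $\delta:[0,D]\to[0,\infty)$ such that $\delta(0)=0$ and $\delta(r)/r^2$ is nondecreasing on $(0,D]$. A function $f$ is *$\delta$-uniformly convex* if

$$f(\mathbf y)\ge f(\mathbf x)+\nabla f(\mathbf x)^\top(\mathbf y-\mathbf x)+\delta(\|\mathbf y-\mathbf x\|)\qquad\forall\,\mathbf x,\mathbf y\in\mathcal D.$$

The moduli $0$, $\lambda r^2/2$ and $\lambda r^p$ give convexity, $\lambda$-strong convexity and uniform convexity of degree $p$.

**Definition 2.** A function $f$ is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave on $\mathcal D$.

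**Definition 3.** Give round $t$ the weight $w_t=\|\mathbf g_t\|^2/G^2$. Let $\tau=1+\sum_{t=1}^Tw_t\le T+1$ and $J=\lfloor\log_2\tau\rfloor$. An *allocation* is an array $\pi_{j,t}\ge0$, for $0\le j\le J$ and $t\in[T]$, with $\sum_j\pi_{j,t}\le w_t$ and $\sum_t\pi_{j,t}\le2^j$. For a sequence $a\in\mathbb R^T$, define the seminorm

$$\|a\|_\star=\max_\pi\ \sum_{j=0}^J\Big(\sum_{t=1}^T\pi_{j,t}a_t^2\Big)^{1/2}.$$

Thus the rounds are distributed among bins of capacities $1,2,4,\dots,2^J$. A geometric sum and the Cauchy–Schwarz inequality give

$$\|a\|_\star\le4\sqrt\tau\,\max_t|a_t|,\qquad \|a\|_\star\le\Big((J+1)\sum_tw_ta_t^2\Big)^{1/2}.\tag{4}$$

Write $w(I)=\sum_{t\in I}w_t$. If $I_0,\dots,I_J$ are disjoint and $w(I_j)\le M2^j$ with $M\ge1$, then $\pi_{j,t}=w_t\mathbb 1\{t\in I_j\}/M$ is an allocation. Hence

$$\sum_j\Big(\sum_{t\in I_j}w_ta_t^2\Big)^{1/2}\le\sqrt M\,\|a\|_\star.\tag{5}$$

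Except in Section 3.4, we translate and rescale so that $\mathbf 0\in\mathcal D$ and $G=D=1$.

### 3.2 Motivation

Each strongly convex expert of Maler pays $\log T$ on its surrogate loss, whatever its learning rate. This is the source of the factor $\sqrt{\log T}$ in (2). One could add experts for other moduli, but the usual analysis then charges the logarithm of the size of the pool, which grows with $T$.

We instead keep a *center* $\mathbf c_t$, an average of past decisions, and write $\mathbf x_t-\mathbf u=(\mathbf x_t-\mathbf c_t)+(\mathbf c_t-\mathbf u)$. The center has small regret as long as the negative gradient sum $\boldsymbol\theta_t$ stays in a ball of radius $O(\sqrt t)$. To keep it there, we move $\mathbf x_t$ away from $\mathbf c_t$ in the direction of $\boldsymbol\theta_t$. The move is longer when the *gap* $S_t$ between $\boldsymbol\theta_t$ and the boundary of the ball is smaller.

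The length of the move is tuned separately for each dyadic *level* of the gap. Because the ball grows, every visit to a level earns a negative term in the analysis, and this term is larger at lower levels. It cancels the cost of all but the last visits to that level. The number of visits that remain to be paid for halves from each level to the one below, which is why the bins of Definition 3 appear.

For exp-concave losses we add one expert. Let $\varphi(q)=q-40q^2$. The expert runs Online Newton Step (ONS) on the compact convex set $\mathcal C=\{(\eta\mathbf x,\eta):\mathbf x\in\mathcal D,\ 0\le\eta\le1/80\}$ with the losses

$$\ell_t(\mathbf z,\eta)=-\varphi\big(\tilde{\mathbf g}_t^\top(\eta\mathbf x_t-\mathbf z)\big),\tag{6}$$

where $\tilde{\mathbf g}_t$ is a corrected gradient. Its influence on $\mathbf x_t$ is its exponential weight $Q_t$ *divided by the gap*. With this scaling, the quadratic term of $\varphi$ pays for the rounds in which the expert cancels our move.

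### 3.3 The Algorithm

The method is called **C**enter **a**nd **l**evel-wise **o**ffset **r**ates (Calor). It keeps a number $L_{t,i}\ge0$ for each level $i\ge4$ and uses the potential function

$$W_t(s)=\sum_{i\ge4}\frac{2^iL_{t,i}}{2^i+s}+\frac{Q_t}{s},\qquad s>0.\tag{7}$$

**Algorithm 1 (Calor).** Set $\mathbf c_1=\boldsymbol\theta_1=\mathbf z_1=\mathbf 0$, $\eta_1=0$, $n_1=289$, $Q_1=1$, $L_{1,4}=320$, and $L_{1,i}=0$ for $i>4$. For $t=1,2,\dots$:

1. Compute
$$N_t=\sqrt{\|\boldsymbol\theta_t\|^2+n_t},\quad \mathbf v_t=\boldsymbol\theta_t/N_t,\quad S_t=6\sqrt{n_t}-N_t,\quad i_t=\lfloor\log_2S_t\rfloor.$$

2. With $\sigma_t=-W_t'(S_t)$ and $m_t=Q_t/S_t$, play
$$\mathbf x_t=\Pi_{\mathcal D}(\mathbf y_t),\qquad \mathbf y_t=\frac{\mathbf c_t+\sigma_t\mathbf v_t+m_t\mathbf z_t}{1+m_t\eta_t}.$$

3. Observe $\mathbf g_t$. If $\mathbf g_t^\top(\mathbf y_t-\mathbf x_t)\ge0$, let $\tilde{\mathbf g}_t=\mathbf g_t$. Otherwise let $\tilde{\mathbf g}_t$ be the component of $\mathbf g_t$ orthogonal to $\mathbf y_t-\mathbf x_t$. Put
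$$e_t=\tilde{\mathbf g}_t^\top(\mathbf x_t-\mathbf c_t),\qquad q_t=\tilde{\mathbf g}_t^\top(\eta_t\mathbf x_t-\mathbf z_t).$$

4. If $S_t\le\sqrt{n_t}$ and $\sigma_t\ge4$, the round is *shrinking*: set $\gamma_t=2\|\mathbf g_t\|$ and $\Delta_t=0$. Otherwise it is *regular*: set $\gamma_t=0$ and
$$\Delta_t=\min\Big\{\frac{\|\mathbf g_t\|\,|e_t|}{S_t},\ \frac{e_t^2}{\sigma_tS_t}\Big\}.$$

5. Update the meta algorithm:
$$n_{t+1}=n_t+w_t,\qquad \boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\tilde{\mathbf g}_t-\gamma_t\mathbf v_t,$$
$$Q_{t+1}=Q_t\exp(\varphi(q_t)),\qquad L_{t+1,i}=L_{t,i}+\Delta_t\mathbb 1\{i=i_t\}.$$

6. Update the two experts. Set $\mathbf c_{t+1}=\mathbf c_t+(1-n_t^2/n_{t+1}^2)(\mathbf x_t-\mathbf c_t)$. Obtain $(\mathbf z_{t+1},\eta_{t+1})$ by one ONS step on (6), tuned for exp-concavity $1$, gradient bound $3$ and diameter $1$.

**Computational Complexity.** Lemma 1 below shows that only $O(\log T)$ levels are visited. A round therefore takes $O(d^2+\log T)$ arithmetic operations, one Euclidean projection onto $\mathcal D$, and one ONS projection onto $\mathcal C$.

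### 3.4 Theoretical Guarantees

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let Assumption 2 hold, and let Calor receive any vectors $\mathbf g_t$ of norm at most $G$. For every $T\ge2$, $\mathbf u\in\mathcal D$ and $K\subseteq[T]$,*

$$\tilde R(\mathbf u)\le CG\|a\|_\star+CGD\sqrt{|K|+1},\qquad a_t=\|\mathbf x_t-\mathbf u\|\,\mathbb 1\{t\notin K\},\tag{8}$$

*and, with $V_T^\ell(\mathbf u)=\sum_t(\mathbf g_t^\top(\mathbf x_t-\mathbf u))^2$,*

$$\tilde R(\mathbf u)\le C\sqrt{V_T^\ell(\mathbf u)\,d\log T}+CGD\,d\log T.\tag{9}$$

**Remark.** Take $K=\emptyset$. By (4), the single bound (8) implies both $O(GD\sqrt T)$ and $O(\sqrt{V_T^s\log T}+GD)$. Theorem 1 therefore contains all of (2), up to constants. The next result shows what it adds.

**Corollary 2.** *Under Assumptions 1 and 2, Calor satisfies the following for every $T\ge2$.*

*(a) If all but at most $k$ losses are $\delta$-uniformly convex, then $R(T)=O\big(\Psi_\delta(\tau)+GD\sqrt{k+1}\big)$. In particular, (3) holds.*

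*(b) If all losses are $\alpha$-exp-concave, then $R(T)=O\big((1/\alpha+GD)\,d\log T\big)$.*

*(c) Let $F$ be convex, and let $\mathbf u\in\mathcal D$ satisfy $F(\mathbf x)-F(\mathbf u)\ge\delta(\|\mathbf x-\mathbf u\|)$ on $\mathcal D$. If the $\mathbf g_t$ are unbiased stochastic subgradients of $F$ at $\mathbf x_t$, of norm at most $G$, then the average $\bar{\mathbf x}$ of the decisions satisfies $\mathbb E F(\bar{\mathbf x})-F(\mathbf u)=O\big((\Psi_\delta(T)+GD)/T\big)$.*

**Remark.** Evaluating the integral in (3) gives $\Psi_0(T)=GD\sqrt T$ and

$$\Psi_{\lambda r^2/2}(T)\le\frac{4G^2}{\lambda}\log\Big(1+\frac{\lambda D\sqrt T}{2G}\Big),\qquad \Psi_{\lambda r^p}(T)\le\frac{p-1}{p-2}\Big(\frac{G^p}{\lambda}\Big)^{\frac1{p-1}}T^{\frac{p-2}{2p-2}}\quad(p>2).$$

So both logarithmic losses described in the introduction disappear. For contaminated strongly convex losses, the regret is $O\big((G^2/\lambda)\log T+GD\sqrt{k+1}\big)$. Part (c) gives the expected error $O(T^{-p/(2p-2)})$ for fixed but unknown $p>2$ and $\lambda$, again with no logarithm.

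**Theorem 3.** *Let $\mathcal D=[-D/2,D/2]$, $T\ge4$, $0\le k\le T$, and let $\delta$ be a modulus with $\delta(D)\le GD/16$. For every learner there are losses satisfying Assumption 1, all but at most $k$ of them $\delta$-uniformly convex, on which its expected regret is $\Omega\big(\Psi_\delta(T)+GD\sqrt{k+1}\big)$. This holds even if the learner knows $\delta$, $k$ and $T$ and sees each loss in full after playing.*

**Remark.** The condition on $\delta(D)$ is mild. On this domain, no $\delta$-uniformly convex function satisfies Assumption 1 unless $\delta(D)\le GD$. Theorem 3 is proved in Appendix A.

## 4 Regret Analysis

We bound the regret of the decisions against the two experts (meta regret), then the regret of the experts themselves (expert regret), and finally combine the bounds.

We begin with two facts. In Step 3, $\tilde{\mathbf g}_t-\mathbf g_t$ is a nonnegative multiple of $\mathbf y_t-\mathbf x_t$. Also $(\mathbf y_t-\mathbf x_t)^\top(\mathbf x_t-\mathbf u)\ge0$ for $\mathbf u\in\mathcal D$, because $\mathbf x_t$ is a projection. Hence

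$$\|\tilde{\mathbf g}_t\|\le\sqrt{w_t}\le1,\qquad \tilde{\mathbf g}_t^\top(\mathbf y_t-\mathbf x_t)\ge0,\qquad \mathbf g_t^\top(\mathbf x_t-\mathbf u)\le\tilde{\mathbf g}_t^\top(\mathbf x_t-\mathbf u).\tag{10}$$

Since $\mathbf c_t\in\mathcal D$ and $(\mathbf z_t,\eta_t)\in\mathcal C$, it follows that $|e_t|\le1$ and $|q_t|\le1/80$. Second, $w_t/\sqrt{n_t}\le3(\sqrt{n_{t+1}}-\sqrt{n_t})$, so for every $E>0$,

$$\sum_{t:\,n_t\le E}\frac{w_t}{\sqrt{n_t}}\le3\sqrt E.\tag{11}$$

Fix $\mathbf u\in\mathcal D$. A *split* consists of nonnegative sequences $b,b'$ and a number $E\ge1$ such that

$$\|\mathbf x_t-\mathbf u\|+\|\mathbf c_t-\mathbf u\|\le b_t+b'_t,\qquad b'_t\le2,\qquad\sum_{t=1}^Tw_tb'_t\le E.\tag{12}$$

The lemmas below hold for any split. We construct one in Section 4.3.

### 4.1 Meta Regret

Let $h_t=\tilde{\mathbf g}_t^\top\mathbf v_t$, so that $|h_t|\le\sqrt{w_t}$. Let $\mu_t=\sqrt{w_t}$ in shrinking rounds and $\mu_t=w_t/\sqrt{n_t}$ in regular rounds. Differentiating (7) gives $\sigma_t=\sum_i2^iL_{t,i}/(2^i+S_t)^2+Q_t/S_t^2$. Since $y/(1+y)^2\ge2/9$ on $[1,2]$, whenever $S_t\ge16$ we have

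$$\sigma_tS_t\ge m_t,\qquad\sigma_tS_t\ge\tfrac29L_{t,i_t}.\tag{13}$$

The first lemma shows in particular that the algorithm is well defined.

**Lemma 1.** *For all $t$, we have $16\le S_t\le5\sqrt{n_t}$, $\|\boldsymbol\theta_t\|\le6\sqrt{n_t}$, and $S_{t+1}\ge S_t+h_t+\mu_t$.*

*Proof.* We have $S_t\le5\sqrt{n_t}$ because $N_t\ge\sqrt{n_t}$. The bound on $\boldsymbol\theta_t$ follows from $S_t\ge0$. We prove the other two claims by induction, starting from $S_1=85$.

Expanding $N_{t+1}^2$ and using $\sqrt{N^2+y}\le N+y/(2N)$ gives

$$N_{t+1}\le N_t-h_t-\gamma_t\|\mathbf v_t\|^2+\frac{\|\tilde{\mathbf g}_t+\gamma_t\mathbf v_t\|^2+w_t}{2N_t}.$$

In a regular round, the fraction is at most $w_t/\sqrt{n_t}$. In a shrinking round, $N_t\ge5\sqrt{n_t}$ and the numerator is at most $10w_t$, so the same bound holds. In that case also $\|\mathbf v_t\|^2=1-n_t/N_t^2\ge1/2$, so $\gamma_t\|\mathbf v_t\|^2\ge\sqrt{w_t}$. Combining these with

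$$6(\sqrt{n_{t+1}}-\sqrt{n_t})\ge\frac{3w_t}{\sqrt{n_t+1}}\ge\frac{2w_t}{\sqrt{n_t}}$$

proves $S_{t+1}\ge S_t+h_t+\mu_t$ in both cases.

If $S_t\ge17$, then $S_{t+1}\ge16$. If $16\le S_t<17$, then $S_t\le\sqrt{n_t}$, and (13) gives $\sigma_t\ge\frac{2\cdot320}{9\cdot17}>4$. The round is then shrinking, so $h_t+\mu_t\ge0$ and $S_{t+1}\ge16$. ∎

**Lemma 2.** *Let $\Phi_t=W_t(S_t)$. Then*

$$e_t+\gamma_t+\Phi_{t+1}-\Phi_t\le\begin{cases}0&\text{in shrinking rounds},\\[2pt] 28\Delta_t-\dfrac{3\sigma_tw_t}{4\sqrt{n_t}}&\text{in regular rounds}.\end{cases}$$

*Proof.* We omit the index $t$ where possible. Step 2 can be rewritten as

$$\sigma\mathbf v=(\mathbf x-\mathbf c)+m(\eta\mathbf x-\mathbf z)+(1+m\eta)(\mathbf y-\mathbf x).$$

Taking the inner product with $\tilde{\mathbf g}$ and using (10) gives

$$\sigma h=e+mq+\xi\qquad\text{for some }\xi\ge0.\tag{14}$$

Let $\zeta=h+\mu$, so $|\zeta|\le2$. Since $|\varphi(q)|\le\frac32|q|\le1$,

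$$\exp(\varphi(q))\le1+\varphi(q)+\varphi(q)^2\le1+q-37q^2.$$

The function $W_{t+1}$ is decreasing, so Lemma 1 yields

$$\Phi_{t+1}\le W_{t+1}(S+\zeta)\le W_t(S+\zeta)+\Delta+\frac{mS}{S+\zeta}\,(q-37q^2).$$

Every term of $W_t$ has the form $A/(B+s)$ with $A,B\ge0$, and

$$\frac A{B+S+\zeta}=\frac A{B+S}+\frac A{(B+S)^2}\Big(-\zeta+\frac{\zeta^2}{B+S+\zeta}\Big).$$

As $S\ge16$, this gives $W_t(S+\zeta)\le\Phi_t-\sigma\zeta+\frac87\sigma\zeta^2/S$. By the AM–GM inequality and $m\le\sigma S$,

$$\frac{mSq}{S+\zeta}=mq-\frac{mq\zeta}{S+\zeta}\le mq+mq^2+\frac{m\zeta^2}{4(S-2)^2}\le mq+mq^2+\frac{16}{49}\cdot\frac{\sigma\zeta^2}S.$$

Also $37S/(S+\zeta)\ge32$. We collect terms using $\frac87+\frac{16}{49}\le\frac32$, $\zeta^2\le2h^2+2\mu^2$, $3\mu/S\le\frac14$ and (14):

$$e+\Phi_{t+1}-\Phi_t\le\Delta-\frac34\sigma\mu+\Big[\frac{3\sigma h^2}S-\xi-31mq^2\Big].\tag{15}$$

In a shrinking round, $\Delta=0$, $h^2\le\mu$ and $\sigma\ge4$. The right side of (15) is then at most $-\sigma\mu/2\le-2\mu=-\gamma$.

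In a regular round, (14) gives $\sigma|h|\le3\max\{\xi,m|q|,|e|\}$. There are three cases.

- If the maximum is $\xi$, then $3\sigma h^2/S\le9\xi/16$.
- If it is $m|q|$, then $3\sigma h^2/S\le27m^2q^2/(\sigma S)\le27mq^2$ by (13).
- If it is $|e|$, then $3\sigma h^2/S\le\min\{9|e||h|/S,\ 27e^2/(\sigma S)\}\le27\Delta$.

In each case the bracket in (15) is at most $27\Delta$. ∎

**Lemma 3.** *For every split,*

$$\sum_{t=1}^T(e_t+\gamma_t)=O\big(\|b\|_\star+\sqrt E\big),\qquad \sum_{t=1}^T\varphi(q_t)=O(\log T),$$

*where both statements are upper bounds.*

*Proof.* Summing Lemma 2 and using $\Phi_1\le321$ gives

$$\sum_{t=1}^T(e_t+\gamma_t)+\Phi_{T+1}\le321+\sum_{t\text{ regular}}\Big(28\Delta_t-\frac{3\sigma_tw_t}{4\sqrt{n_t}}\Big).\tag{16}$$

Since $|e_t|\le1$ and $\Delta_t\le1/16$, we get $\Phi_{T+1}\le321+3T$. Therefore

$$\sum_t\varphi(q_t)=\log Q_{T+1}\le\log(S_{T+1}\Phi_{T+1})=O(\log T).$$

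For the first claim, $\Phi_{T+1}\ge0$, so it suffices to bound the right side of (16). Call a regular round *bad* if $b'_t>b_t$, and *good* otherwise. By (12), $\|\mathbf x_t-\mathbf c_t\|$ is at most $2b'_t$ in bad rounds and at most $2b_t$ in good rounds.

*Bad rounds.* We drop their negative terms and divide them into three groups.

- If $S_t>\sqrt E$, then $\Delta_t\le2w_tb'_t/\sqrt E$. These $\Delta_t$ sum to at most $2\sqrt E$.
- If $\sqrt{n_t}<S_t\le\sqrt E$, then $\Delta_t\le w_t/\sqrt{n_t}$. By (11), these sum to at most $3\sqrt E$.
- If $S_t\le\min\{\sqrt{n_t},\sqrt E\}$, then $\sigma_t<4$, because the round is regular. By (13), $L_{t,i}<36\cdot2^i$ for $i=i_t$. Each such round adds $\Delta_t\le1$ to $L_{t,i}$, which never decreases. So these $\Delta_t$ sum to at most $37\cdot2^i$ at level $i$, and to at most $74\sqrt E$ over all levels with $2^i\le\sqrt E$.

The bad rounds thus contribute $O(\sqrt E)$ to (16).

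*Good rounds.* Let $n=n_{T+1}$ and fix a level $i$. List the good rounds with $i_t=i$ in time order. Let $\mathcal A_i$ be the shortest suffix of this list with weight at least $336\cdot2^i\sqrt n$, or the whole list if there is no such suffix. Then $w(\mathcal A_i)\le337\cdot2^i\sqrt n$.

Let $P$ be the sum of $\Delta_t$ over the rounds of the list before $\mathcal A_i$. For $t\in\mathcal A_i$ we have $L_{t,i}\ge P$ and $S_t<2^{i+1}$, so (13) gives $\sigma_t\ge P/(9\cdot2^i)$. If $P>0$, then $w(\mathcal A_i)\ge336\cdot2^i\sqrt n$, and hence

$$\sum_{t\in\mathcal A_i}\frac{3\sigma_tw_t}{4\sqrt{n_t}}\ge\frac{P\,w(\mathcal A_i)}{12\cdot2^i\sqrt n}\ge28P.$$

Thus the good rounds of level $i$ contribute at most $28\sum_{t\in\mathcal A_i}\Delta_t$ to (16).

For $t\in\mathcal A_i$, let $Y_t$ be the sum of $\Delta_s$ over earlier $s\in\mathcal A_i$. Then $Y_t\le L_{t,i}\le\frac92\sigma_tS_t$. The definition of $\Delta_t$ gives $2Y_t\Delta_t\le9e_t^2$ and $\Delta_t^2\le e_t^2$, so

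$$(Y_t+\Delta_t)^2-Y_t^2\le10e_t^2\le40w_tb_t^2.$$

Telescoping, $\sum_{t\in\mathcal A_i}\Delta_t\le\big(40\sum_{t\in\mathcal A_i}w_tb_t^2\big)^{1/2}$.

It remains to sum over the levels. From $n\le289\tau$ we get $\sqrt n<25\cdot2^{J/2}$. By Lemma 1, every visited level therefore satisfies $i<J/2+7$. Assign level $i$ to the bin $j(i)=\min\{i+\lceil J/2\rceil,J\}$. Each bin receives at most eight visited levels, and $w(\mathcal A_i)=O(2^{i+J/2})=O(2^{j(i)})$. The sets $I_j=\bigcup_{j(i)=j}\mathcal A_i$ are thus disjoint and have weight $O(2^j)$. By Cauchy–Schwarz and (5),

$$\sum_i\Big(\sum_{t\in\mathcal A_i}w_tb_t^2\Big)^{1/2}\le\sqrt8\sum_j\Big(\sum_{t\in I_j}w_tb_t^2\Big)^{1/2}=O(\|b\|_\star).\qquad∎$$

### 4.2 Expert Regret

**Lemma 4.** *For every split,*

$$\sum_{t=1}^T\tilde{\mathbf g}_t^\top(\mathbf c_t-\mathbf u)\le\sum_{t=1}^T\gamma_t+O\big(\|b\|_\star+\sqrt E\big).$$

*For every $\eta\in[0,1/80]$,*

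$$\sum_{t=1}^T\varphi\big(\eta\,\tilde{\mathbf g}_t^\top(\mathbf x_t-\mathbf u)\big)\le\sum_{t=1}^T\varphi(q_t)+O(d\log T).$$

*Proof.* Substitute $\tilde{\mathbf g}_t=\boldsymbol\theta_t-\boldsymbol\theta_{t+1}-\gamma_t\mathbf v_t$ and sum by parts:

$$\sum_t\tilde{\mathbf g}_t^\top(\mathbf c_t-\mathbf u)\le\sum_t\gamma_t+\sum_t\boldsymbol\theta_{t+1}^\top(\mathbf c_{t+1}-\mathbf c_t)-\boldsymbol\theta_{T+1}^\top(\mathbf c_{T+1}-\mathbf u).$$

Unrolling Step 6 expresses the center as a convex combination,

$$\mathbf c_t=\frac{n_1^2}{n_t^2}\,\mathbf c_1+\sum_{s<t}H_{t,s}\,\mathbf x_s,\qquad H_{t,s}=\frac{n_{s+1}^2-n_s^2}{n_t^2}\le\frac{2w_sn_{s+1}}{n_t^2}.\tag{17}$$

Also $\|\mathbf c_{t+1}-\mathbf c_t\|\le2w_t\|\mathbf x_t-\mathbf c_t\|/n_{t+1}$. Let $Z=\sum_tw_t(b_t+b'_t)/\sqrt{n_t}$. Lemma 1, (12) and (17) give

$$\sum_t\boldsymbol\theta_{t+1}^\top(\mathbf c_{t+1}-\mathbf c_t)\le12Z,\qquad \|\boldsymbol\theta_{T+1}\|\,\|\mathbf c_{T+1}-\mathbf u\|\le6\sqrt{n_1}+12Z.$$

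We bound the two parts of $Z$ separately. Distinguishing $n_t\le E$ from $n_t>E$ and using (11) and (12) gives $\sum_tw_tb'_t/\sqrt{n_t}\le7\sqrt E$. Next, the sets $I_j=\{t\in[T]:2^j\le n_t-288<2^{j+1}\}$, for $0\le j\le J$, partition $[T]$ and satisfy $w(I_j)\le2^j+1\le2^{j+1}$. By Cauchy–Schwarz and (5),

$$\sum_t\frac{w_tb_t}{\sqrt{n_t}}\le\sqrt2\sum_j\Big(\sum_{t\in I_j}w_tb_t^2\Big)^{1/2}\le2\|b\|_\star.$$

This proves the first claim.

For the second we use the ONS guarantee (Hazan et al., 2007, Theorem 2; Hazan, 2016, Chapter 4). Consider $\alpha'$-exp-concave losses with gradients bounded by $G'$, on a closed convex subset of $\mathbb R^{d'}$ of diameter at most $D'$. Then ONS has regret at most $5(1/\alpha'+G'D')d'\log T$ for every $T>4$.

On $\mathcal C$, the argument of $\varphi$ in (6) lies in $[-1/80,1/80]$. There $|\varphi'|\le2$ and $\varphi''=-80$, so $\exp(\varphi)$ is concave. Hence $\ell_t$ is $1$-exp-concave, with gradient norm at most $2\sqrt2<3$. The diameter of $\mathcal C$ is less than $1$. Applying the guarantee with $d'=d+1$ and comparator $(\eta\mathbf u,\eta)$ proves the claim for $T>4$. For $T\le4$ it follows from $|\ell_t|\le1$. ∎

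### 4.3 Proof of Theorem 1

*Proof.* By (10) and the first claims of Lemmas 3 and 4, every split satisfies

$$\tilde R(\mathbf u)\le\sum_te_t+\sum_t\tilde{\mathbf g}_t^\top(\mathbf c_t-\mathbf u)\le O\big(\|b\|_\star+\sqrt E\big).\tag{18}$$

To construct a split, set $H_{t,s}=0$ for $s\ge t$, let $a'_t=\mathbb 1\{t\in K\}$, and define

$$b=a+Ha,\qquad b'_t=a'_t+(Ha')_t+n_1^2/n_t^2.$$

The first two conditions of (12) follow from (17). Since $w_t/n_t^2\le\frac32(1/n_t-1/n_{t+1})$, we have $\sum_{t\ge s}w_t/n_t^2\le3/(2n_s)$. Together with (17), this gives

$$\sum_tw_tH_{t,s}\le3w_s,\qquad\sum_sH_{t,s}\le1.\tag{19}$$

Thus $\sum_tw_tb'_t\le4|K|+\frac32n_1$, and we may take $E=4|K|+434$.

If $\pi$ is an allocation, then by (19) so is $\pi'_{j,s}=\frac13\sum_t\pi_{j,t}H_{t,s}$. Jensen's inequality gives $(Ha)_t^2\le\sum_sH_{t,s}a_s^2$, so

$$\sum_t\pi_{j,t}(Ha)_t^2\le3\sum_s\pi'_{j,s}a_s^2.$$

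Hence $\|Ha\|_\star\le\sqrt3\|a\|_\star$ and $\|b\|_\star\le3\|a\|_\star$. Substituting into (18) proves (8).

For (9), note that $\varphi$ is increasing on $[-1/80,1/80]$. By (10) and the second claims of Lemmas 3 and 4, there is a positive $B=O(d\log T)$ such that

$$\eta\tilde R(\mathbf u)-40\eta^2V_T^\ell(\mathbf u)=\sum_t\varphi\big(\eta\,\mathbf g_t^\top(\mathbf x_t-\mathbf u)\big)\le B$$

for all $\eta\in(0,1/80]$. The choice $\eta=\min\big\{1/80,\sqrt{B/(40V_T^\ell(\mathbf u))}\big\}$ gives $\tilde R(\mathbf u)\le2\sqrt{40BV_T^\ell(\mathbf u)}+80B$. ∎

### 4.4 Proof of Corollary 2

*Proof.* We first show that for every modulus $\delta$ and every $a\in[0,1]^T$,

$$C\|a\|_\star-\sum_t\delta(a_t)\le5C^2\,\Psi_\delta(\tau).\tag{20}$$

The ratio $\delta(r)/r$ is nondecreasing and tends to $0$ as $r\downarrow0$. So $\{r\in(0,1]:2^{j/2}\delta(r)<Cr\}$ is an interval with left endpoint $0$ and some right endpoint $r_j>0$. Put $\rho_j=2^{j/2}r_j$.

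If $a_t>r_j$, then for every $r\in(r_j,a_t]$ we have $\delta(a_t)\ge a_t^2\delta(r)/r^2\ge Ca_t^2/(2^{j/2}r)$. Letting $r\downarrow r_j$ gives $\delta(a_t)\ge Ca_t^2/\rho_j$. Let $\pi$ attain $\|a\|_\star$, and put $U_j=\sum_{t:a_t>r_j}\pi_{j,t}a_t^2$. Since bin $j$ has capacity $2^j$,

$$C\Big(\sum_t\pi_{j,t}a_t^2\Big)^{1/2}-\sum_t\pi_{j,t}\delta(a_t)\le C\Big(\rho_j+\sqrt{U_j}-\frac{U_j}{\rho_j}\Big)\le\frac54C\rho_j.$$

Now sum over $j$ and use $\sum_j\pi_{j,t}\le1$. Inequality (20) follows, because

$$\sum_{j=0}^J\rho_j=\int_0^1\sum_{j=0}^J2^{j/2}\,\mathbb 1\Big\{2^{j/2}<\frac{Cr}{\delta(r)}\Big\}\,dr\le4\int_0^1\min\Big\{\sqrt\tau,\frac{Cr}{\delta(r)}\Big\}\,dr\le4C\,\Psi_\delta(\tau).$$

(a) Let $K$ be the set of exceptional rounds and let $\mathbf u=\mathbf x_*$. Definition 1 gives $R(T)\le\tilde R(\mathbf u)-\sum_t\delta(a_t)$, with $a$ as in (8). Apply (8) and (20). The bound (3) follows from $\Psi_\delta(\tau)\le\sqrt2\,\Psi_\delta(T)$.

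(b) Let $\beta=\frac12\min\{\alpha,\frac14\}$. By Lemma 3 of Hazan et al. (2007),

$$f_t(\mathbf x_t)-f_t(\mathbf x_*)\le\mathbf g_t^\top(\mathbf x_t-\mathbf x_*)-\tfrac\beta2\big(\mathbf g_t^\top(\mathbf x_t-\mathbf x_*)\big)^2.$$

Sum over $t$, apply (9), and use $C\sqrt{V_T^\ell d\log T}\le\frac\beta2V_T^\ell+\frac{C^2}{2\beta}d\log T$.

(c) Let $X=\mathbb E\sum_t(F(\mathbf x_t)-F(\mathbf u))$. Convexity and unbiasedness give $X\le\mathbb E\tilde R(\mathbf u)$. Apply (8) with $K=\emptyset$, then (20) with the modulus $\delta/2$, and then the growth condition. This gives $X\le X/2+O(\Psi_\delta(T)+1)$. Jensen's inequality completes the proof. ∎

## 5 Conclusion and Future Work

We have shown that an unknown modulus of convexity, an unknown number of flat rounds and an unknown horizon together cost only a constant factor in regret. One gradient per round suffices, and the exp-concave guarantee of Maler is preserved.

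Our contribution is theoretical. We report no experiments, and our constants, which we did not optimize, are much larger than Maler's. Unlike the parameter-free method of Yang et al. (2027), Calor needs $G$ and $D$, and we prove no gradient-variation bound for it. We also leave open the exp-concave part of the gap of Kamijima and Ito (2024): there, (9) gives a contamination term $\sqrt{kd\log T}$, against a lower bound of $\sqrt k$.

## A Proof of Theorem 3

*Proof.* We apply the standard random-sign argument at a sequence of scales. Let $G=D=1$, and let $\epsilon_t$ be independent uniform signs. By Khintchine's inequality, a sum of $n$ of them has expected absolute value at least $\sqrt{n/2}$. It suffices to lower bound the regret in expectation over the signs.

*A function with modulus $\delta$.* Put $\lambda(r)=\delta(r)/r^2\le1/16$. Define $\chi$ by $\chi(0)=0$ and

$$\chi'(x)=\int_0^x8\lambda(\min\{8|z|,1\})\,dz.$$

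Then $\chi\ge0$, and $|\chi'|\le1/2$ on $[-1,1]$. Let $|x-y|=r\in(0,1]$. The points $z$ between $x$ and $y$ with $|y-z|\ge r/2$ and $|z|\ge r/8$ form a set of measure at least $r/4$. Taylor's formula with integral remainder therefore gives

$$\chi(y)-\chi(x)-\chi'(x)(y-x)\ge\frac r4\cdot\frac r2\cdot8\lambda(r)=\delta(r).$$

So every translate of $\chi$ is $\delta$-uniformly convex. Moreover, for $|z|\le r/8$,

$$\chi(z)\le\tfrac12(r/8)^2\cdot8\lambda(r)=\delta(r)/16.$$

*The term $\Psi_\delta(T)$.* For $i\ge0$, let $r_i=2^{-i}$ and $\nu_i=\big(r_i/(8\delta(r_i))\big)^2$. Then $\nu_0\ge4$ and $\nu_{i+1}\ge4\nu_i$. Let $I$ be the first index with $\nu_I\ge T/4$. We use phases $i=0,\dots,I$ of lengths $T_i=\lfloor\min\{\nu_i,T/4\}\rfloor\ge1$. Their total length is at most $T/3+T/4$.

Let $X_i$ be the sum of the signs in phase $i$, and define

$$u_0=0,\qquad u_{i+1}=u_i-\frac{r_i}{16}\operatorname{sign}(X_i),\qquad u=u_{I+1},$$

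with $\operatorname{sign}(0)=0$. All these points lie in $[-1/8,1/8]$, and $|u-u_i|\le r_i/8$. In phase $i$ the loss is

$$f_t(x)=\tfrac12\epsilon_t(x-u_i)+\chi(x-u_i),$$

and after the last phase it is $\chi(x-u)$. These losses are $\delta$-uniformly convex and $1$-Lipschitz on $\mathcal D$.

The learner's expected loss is nonnegative, since $\epsilon_t$ is independent of $(x_t,u_i)$. The difference $u-u_{i+1}$ has mean zero and is independent of $X_i$. Also $\sqrt{T_i}\,\delta(r_i)\le r_i/8$. Hence the expected loss of $u$ in phase $i$ is at most

$$-\frac{r_i}{32}\sqrt{T_i/2}+\frac{T_i\delta(r_i)}{16}\le-\Big(\frac1{32\sqrt2}-\frac1{128}\Big)r_i\sqrt{T_i}\le-\frac{r_i\sqrt{T_i}}{80}.$$

After the last phase, $u$ has zero loss. On the other hand, $r/\delta(r)$ is nonincreasing, so

$$\Psi_\delta(T)\le r_I\sqrt T+\sum_{i=1}^Ir_i\min\{\sqrt T,8\sqrt{\nu_i}\}\le15\sum_{i=0}^Ir_i\sqrt{T_i}.$$

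The expected regret is therefore at least $\Psi_\delta(T)/1200$.

*The term $\sqrt k$.* Use $f_t(x)=\epsilon_tx$ for $t\le k$. Let $u=-\frac12\operatorname{sign}(\sum_{t\le k}\epsilon_t)$, and use $f_t(x)=\chi(x-u)$ for $t>k$. The learner's expected loss is again nonnegative, so its expected regret is at least $\frac12\sqrt{k/2}$.

Finally, $r/\delta(r)\ge16$ implies $\Psi_\delta(T)\ge1$. The larger of the two lower bounds is thus $\Omega\big(\Psi_\delta(T)+\sqrt{k+1}\big)$. ∎
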